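# Speed Limits for Continuous-Time Hyperbolic Embeddings of Evolving Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time hyperbolic graph networks are justified by a static fact: every tree embeds almost isometrically in a hyperbolic plane. We ask how fast the node states must move to keep such an embedding valid while the tree changes. For trees with $n$ nodes and aspect ratio $L$, a single hyperbolic space needs speed $e^{\Omega(L)}$ at any constant distortion, whatever its dimension and curvature. A product of two hyperbolic planes needs only speed $O(L)$. Distortion $1+\varepsilon$ at polynomial speed requires about $1/\varepsilon$ hyperbolic factors under the Riemannian product distance. When the factor distances are added instead, two factors suffice for every fixed $\varepsilon$. For that distance, $m\ge2$ factors and high accuracy, the optimal speed is $\exp((\log n)^{1/(m-1)+o(1)})$, a law that comes from the Tower of Hanoi. The lower bounds hold for all architectures, and the upper bounds are causal.

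**Keywords:** Riemannian Manifolds, Neural ODEs, Dynamic Trees, Metric Embeddings

## 1 Introduction

Hierarchies change over time: branches lengthen, and groups split and merge. The Riemannian Liquid Spatio-Temporal Graph Network (RLSTG) of Lu et al. [1] represents such data by node states that follow an ODE on a product of constant-curvature spaces. Its argument for hyperbolic factors is Sarkar's theorem [2], which embeds any fixed tree in a rescaled hyperbolic plane with distortion $1+\varepsilon$.

That theorem supplies a good configuration for each snapshot. An ODE must also travel between these configurations, and its state should be accurate whenever it is queried. What the model needs is therefore a continuous-time version of Sarkar's theorem.

We show that no efficient version exists in one hyperbolic space, because an accurately embedded branch point can hardly move. A second factor removes the obstruction, since it can hold part of the tree while the first is rebuilt.

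The contributions are:

- **An exponential separation between one factor and two.** Neither dimension nor curvature can replace a second factor (Theorems 1 and 2).
- **The number of factors in a Riemannian product.** Distortion $1+\varepsilon$ at polynomial speed takes $1/\varepsilon$ hyperbolic factors, up to a logarithmic factor (Theorems 2 and 3).
- **A continuous-time Sarkar theorem.** Under the decoupled distance of [1], two hyperbolic planes track every evolving tree with distortion $1+\varepsilon$ at polynomial speed. At high accuracy we find the optimal speed exponent for every number of factors (Theorems 4 and 5).

## 2 Related Work

**Static Embeddings.** Trees have unbounded Euclidean distortion [3] and hyperbolic distortion arbitrarily close to one [2]. Gu et al. [4] introduced mixed-curvature products for representation learning. Known costs of hyperbolic embeddings include coordinate precision [5] and numerical instability [6]. Our bounds concern intrinsic length and persist in exact arithmetic. Macaulay and Fourment [7] report geometrically frustrated optima when optimizing hyperbolic phylogenies.

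**Evolving Metrics.** Banihashem et al. [8] maintain $\ell_p$ embeddings with small update time, and Dey et al. [9] study temporally coherent hierarchical clusterings. Trading solution quality against solution speed is the Lipschitz stability framework of Meulemans et al. [10], which we adopt. We know of no earlier speed–distortion bounds for evolving trees in hyperbolic spaces or their products.

**Borrowed Techniques.** Our recursive schedule adapts the Frame–Stewart algorithm for the multi-peg Tower of Hanoi. Our lower bound adapts the halving arguments of Szegedy [11] and Chen and Shen [12] to divisible discs arranged on a tree. We also use centroid paths [13], interleaving of merge trees [14], a variant of a Ramsey lemma for trees [15], and the usual argument for stability of quasi-geodesics [16].

## 3 Preliminaries

**Product Geometry.** A *factor* is a Euclidean space, a round sphere, or a hyperbolic space $\mathbb H^d_\sigma$ of curvature $-\sigma^2$. Dimensions and curvatures are arbitrary and may differ between factors. A product $\mathbb P=\prod_f\mathcal M_f$ carries two distances:

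$$d^{(1)}=\sum_f d_f,\qquad d^{(2)}=\Big(\sum_f d_f^2\Big)^{1/2}.$$

The first is the *decoupled* distance of [1], and the second is the *Riemannian* distance. The Gromov product is $(a|b)_p=\frac12(d(p,a)+d(p,b)-d(a,b))$. The letters $c,C$ denote positive constants that depend only on their subscripts.

**Evolving Hierarchies.** A tree metric is the metric on a subset of a weighted tree. An *$(n,L)$-hierarchy* is a family of tree metrics $d_t$ on a fixed set of at most $n$ nodes, indexed by a time interval starting at $0$, such that for $i\ne j$

$$1\le d_t(i,j)\le L,\qquad |d_t(i,j)-d_{t'}(i,j)|\le|t-t'|.$$

The shape of the tree may change. A *tracker* with speed $v$ and distortion $D$ consists of $v$-Lipschitz curves $x_i(t)$ in $(\mathbb P,d^{(p)})$ such that, at all times,

$$d_t(i,j)\le d^{(p)}(x_i(t),x_j(t))\le D\,d_t(i,j).$$

Let $S_p(\mathbb P;n,L,D)\in[0,\infty]$ be the infimum of the speeds that suffice for every $(n,L)$-hierarchy. Our lower bounds allow the tracker to know the future. Our upper bounds use only the past.

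**Liquid Dynamics.** In each factor, the stability analysis of [1] considers

$$\dot x=(\tau^{-1}+\phi)\log_x(o)+\phi\,P_{o\to x}V,\qquad \phi\in[0,1],$$

where $\phi$ is the gate. The radius $r=d(o,x)$ obeys $\dot r\le-(\tau^{-1}+\phi)r+\phi\|V\|$. Hence $r\le\max\{r(0),\tau\|V\|/(1+\tau)\}$, and

$$\|\dot x\|\le(1+\tau^{-1})\,r(0)+2\|V\|.\tag{1}$$

A lower bound on speed is therefore a lower bound on these parameters, whatever network computes the gate.

## 4 Tracking Hierarchies on Product Manifolds

### 4.1 Pinning of Branch Points

All our lower bounds start from the following estimate.

**Lemma 1.** *Let $p,u_1,u_2,u_3$ lie in one factor, with $d(p,u_i)\ge R>0$.*

*(a) If the factor is Euclidean or spherical, then $(u_i|u_j)_p\ge R/8$ for some $i\ne j$.*

*(b) Suppose the points move with speed at most $v$ during an interval $I$. Suppose that throughout $I$ we have $d(p,u_i)\ge R$ and $(u_i|u_j)_p\le\gamma$ for $i\neq j$, where $0<\gamma\le R/100$. Then the factor is hyperbolic with $\sigma\ge1/(8\gamma)$, and for $t,t'\in I$,*

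$$d(p(t),p(t'))\le54\gamma+C_0\,v\,|I|\,e^{-\sigma R/2}.$$

*Here $C_0$ is an absolute constant.*

*Proof.* Choose minimizing geodesics from $p$ to the $u_i$. Two of them meet at an angle of at most $2\pi/3$. Their points $u_i',u_j'$ at distance $R$ from $p$ satisfy $(u_i|u_j)_p\ge R-\frac12d(u_i',u_j')$. In a Euclidean space or a sphere, $\exp_p$ is 1-Lipschitz, so $d(u_i',u_j')\le\sqrt3R$. This proves (a) and shows that the factor in (b) is hyperbolic.

Hyperbolic trigonometry now gives $\sinh\sigma(R-\gamma)\le\frac{\sqrt3}2\sinh\sigma R$. Since $\coth x\le1+1/x$,

$$\log(2/\sqrt3)\le\sigma\gamma\coth\sigma(R-\gamma)\le\sigma\gamma+1/99.$$

Thus $\sigma\gamma\ge1/8$.

Rescale to $\sigma=1$ and use the hyperboloid model with Lorentz form $\langle\cdot,\cdot\rangle$. By analogy with the centre of an ideal triangle, put

$$a_{ij}=-\langle u_i,u_j\rangle,\qquad Z=a_{23}u_1+a_{13}u_2+a_{12}u_3,\qquad z=Z/\|Z\|,$$

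where $\|Z\|^2=-\langle Z,Z\rangle$. We show that $z$ stays close to $p$ and moves slowly.

Fix a time, and choose fixed coordinates in which $p=(1,0)$ at that time. Write $|\cdot|$ for the Euclidean norm, $u_i=(\cosh r_i,\xi_i\sinh r_i)$ with $|\xi_i|=1$, and $\Pi=\prod_i\cosh r_i$. We have $|u_i|\le\sqrt2\cosh r_i$ and $a_{ij}\ge\frac12e^{r_i+r_j-2\gamma}$. Therefore

$$|Z|\le6\sqrt2\,\Pi,\qquad \|Z\|^2\ge6a_{12}a_{13}a_{23}\ge\tfrac34\Pi^2e^{-6\gamma}.$$

It follows that $\cosh d(p,z)\le|z|\le10e^{3\gamma}$, so $d(p,z)\le3\gamma+3$.

At almost every time, $\dot u_i=\dot r_iu_i+E_i$, where

$$E_i=\big(-\dot r_ie^{-r_i},\ \dot r_ie^{-r_i}\xi_i+\dot\xi_i\sinh r_i\big),\qquad|E_i|\le\sqrt2\,v.$$

Since $Z$ is trilinear in $(u_1,u_2,u_3)$, we get $\dot Z=(\sum_i\dot r_i)Z+W$ with $|W|\le Cv\Pi e^{-R}$. Normalization removes the multiple of $Z$, leaving

$$\langle\dot z,\dot z\rangle=\frac{\langle W,W\rangle+\langle W,z\rangle^2}{\|Z\|^2}\le\big(C_0ve^{6\gamma-R}\big)^2.$$

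In the original units, $d(p(t),p(t'))\le6\gamma+6/\sigma+C_0v|I|e^{-\sigma(R-6\gamma)}$. This implies (b). ∎

### 4.2 A Single Factor

**Theorem 1.** *For every $D\ge1$ there are $n$, $L_0$ and $c_D>0$ such that every single factor $\mathcal M$ satisfies*

$$S_1(\mathcal M;n,L,D)=S_2(\mathcal M;n,L,D)\ge e^{c_DL}\qquad(L\ge L_0).$$

The proof is in Appendix B. Weak curvature cannot represent static trees, and strong curvature pins their branch points. The constants do not depend on the dimension.

### 4.3 Riemannian Products

With several factors, one can be rebuilt while the others hold recent snapshots.

**Theorem 2.** *For $m,n\ge2$ and $0<\varepsilon\le1$ there is $\sigma$ such that, for all $L\ge1$,*

$$S_2\Big((\mathbb H^2_\sigma)^m;\,n,\,L,\,(1+\varepsilon)\sqrt{\tfrac m{m-1}}\Big)\le C\sqrt m\,L/\varepsilon.$$

The proof is in Appendix C. In particular, two planes achieve distortion $3/2$ at speed $O(L)$, independently of $n$. The loss of order $1/m$ cannot be avoided.

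**Theorem 3.** *Let $\mathbb P$ have $m\ge1$ hyperbolic factors, each of curvature at most $-\sigma_0^2$, and any number of other factors. If $0<\varepsilon\le10^{-6}/m$ and $L\ge6$, then*

$$S_2(\mathbb P;6,L,1+\varepsilon)\ge\frac c{\sqrt m}\exp\Big(c\max\Big\{\frac1{m\varepsilon},\frac{\sigma_0L}{\sqrt m}\Big\}\Big).$$

The proof is in Appendix D. The hard input is a six-node tree that doubles in size. By the two theorems, $O(1/\varepsilon)$ hyperbolic factors give distortion $1+\varepsilon$ at speed polynomial in $L$ and $1/\varepsilon$, and $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ are necessary.

### 4.4 Decoupled Products and the Tower of Hanoi

Under the decoupled distance, different edges can be stored in different factors at no cost. The factors then act as pegs, and layers of the tree act as discs. A layer can be changed on a peg once the layers nearer the leaves have left that peg.

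**Theorem 4.** *For $m,n\ge2$ and $0<\varepsilon\le1$ there is $\sigma$ such that, for all $L\ge1$,*

$$S_1\big((\mathbb H^2_\sigma)^m;n,L,1+\varepsilon\big)\le\frac L\varepsilon\exp\Big(C_m\big(\log n\cdot\log\tfrac2\varepsilon\big)^{1/(m-1)}\Big).$$

The proof is in Appendix E. For two planes the speed is $L\,n^{O(\log(2/\varepsilon))}$. For three planes and fixed $\varepsilon$ it is $L\,n^{o(1)}$. No choice of dimensions, curvatures or dynamics improves the exponent $1/(m-1)$.

**Theorem 5.** *Let $\mathbb P$ be any product of $m\ge2$ factors, and put $\kappa=\min\{\log n,L,\varepsilon^{-1/2}\}$. If $\kappa\ge C_m$, then*

$$S_1(\mathbb P;n,L,1+\varepsilon)\ge\exp\big(c_m\kappa^{1/(m-1)}\big).$$

The proof is in Appendix F. Fix $m\ge2$, $a\ge1$ and $b\ge2$. As $n\to\infty$, Theorems 4 and 5 give

$$\inf_{\mathbb P\text{ with }m\text{ factors}}S_1\big(\mathbb P;\,n,\,(\log n)^a,\,1+(\log n)^{-b}\big)=\exp\big((\log n)^{1/(m-1)+o(1)}\big).$$

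## 5 Conclusions, Impact and Future Work

Negative curvature lets a space represent a tree, while the number of factors controls how quickly the representation can change. By (1) and Theorem 1, a liquid model on one hyperbolic space needs exponentially large parameters to keep bounded distortion. Every geometry tested in [1] has at most one hyperbolic factor, so products of several are a natural next experiment.

The results have three limits. The lower bounds require accuracy at all times, and do not apply to a model that may discard its embedding between queries. The upper bounds are explicit switching rules, and we do not show that training finds them. Finally, Theorems 4 and 5 match only at high accuracy, and up to a power of $\log\log n$ in the exponent. The optimal dependence on $n$ at constant $\varepsilon$ remains open.

## A Basic Constructions

Let $\mathbb T$ be the infinite rooted metric tree in which every vertex has $n$ children and every edge has length $g$. Our trackers move in copies of $\mathbb T$, which we map to the plane by a variant of Sarkar's embedding.

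**Lemma A.1.** *For $\sigma=\log(32n^2)/g$ there is a $\sqrt2$-Lipschitz map $\Phi:\mathbb T\to\mathbb H^2_\sigma$ that changes every distance by at most $g$.*

*Proof.* Label the child edges of each vertex by $0,\frac1n,\dots,\frac{n-1}n$. For a point at depth $h$, let $\lambda(s)$ be the label at depth $s$ on its root path. Map the point to

$$(z,y)=\Big(\int_0^h\lambda(s)\,\sigma e^{-\sigma s}ds,\ e^{-\sigma h}\Big)$$

in the upper half-plane with metric $(dz^2+dy^2)/(\sigma y)^2$. This stretches lengths by at most $\sqrt2$.

Take points at depths $h,h'$ whose root paths agree up to depth $h_0$. Put $Q=e^{2\sigma h_0}((z-z')^2+y^2+y'^2)$. Then $Q\le3$, and the half-plane distance formula reads $\cosh(\sigma d_{\mathbb H})=\frac12Qe^{\sigma d_{\mathbb T}}$.

Let $a=\min\{g,h-h_0,h'-h_0\}$. If $e^{-\sigma a}\le1/(4n)$, then

$$e^{\sigma h_0}|z-z'|\ge(1-e^{-\sigma a})/n-e^{-\sigma a}\ge1/(2n).$$

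Otherwise $a<g$, and $e^{\sigma h_0}\max\{y,y'\}=e^{-\sigma a}>1/(4n)$. In both cases $Q\ge1/(16n^2)$. Hence $-\log(32n^2)\le\sigma(d_{\mathbb H}-d_{\mathbb T})\le\log3$. ∎

Fix a hierarchy and $\eta>0$. Put $t_r=r\eta/2$, and call $[t_r,t_{r+1}]$ *phase $r$*. The next lemma turns a change of shape into a change of weights.

**Lemma A.2.** *There are pseudometrics $\rho_r$, determined by $r$ and $d_{t_r}$, with $|\rho_r-d_{t_r}|\le4\eta$ and the following property. For each $r\ge1$, the nodes can be placed at vertices of a rooted tree $T$ with at most $L/\eta$ levels of edges, so that:*

1. *Node 1 is at the root, and every leaf carries a node.*
2. *Two weightings $w^-,w^+$ of $T$ induce $\rho_{r-1},\rho_r$. One equals $2\eta$ on odd levels and $0$ on even levels, and the other is the reverse.*

*Proof.* Write $(i|j)$ for the Gromov product of $d_{t_r}$ based at node 1. For each integer $\ell\ge1$ with the parity of $r$, the relation $(i|j)\ge\ell\eta$ is an equivalence on $\{i:(i|i)\ge\ell\eta\}$. Call its classes the level-$\ell$ clusters. Let $\rho_r(i,j)$ be $2\eta$ times the number of clusters, over all these levels, that contain exactly one of $i,j$.

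A level has a cluster containing $i$ but not $j$ exactly when $(i|j)<\ell\eta\le(i|i)$. Since $d_{t_r}(i,j)=(i|i)+(j|j)-2(i|j)$, the error is at most $4\eta$.

Gromov products change by at most $3\eta/4$ between $t_{r-1}$ and $t_r$. So when the clusters of these two times are taken together, each cluster of level $\ell+1$ lies in a unique cluster of level $\ell$. Add a root at level $0$ to obtain $T$, and place each node at the deepest vertex containing it. ∎

Points $x_i\in\mathbb T$ *realize* a weighting $w$ of $T$ if $x_1$ is the root and their distances are those induced by $w$. A tree metric determines the tree it spans up to isometry [17]. A realization therefore extends to a root-preserving isometric embedding of $(T,w)$, with zero edges contracted. Since $T$ has at most $n$ leaves, every weighting by multiples of $g$ has a realization. Realization depends only on the induced distances, so replacing $T$ between phases requires no motion.

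## B Proof of Theorem 1

We may assume that $D\ge2$ is an integer. By Bourgain [3], the Euclidean distortion of the complete binary tree of depth $h$ tends to infinity with $h$. Fix $h$ for which it exceeds $2D$, and take $n$ at least the size of this tree.

If this static tree has no tracker of distortion $D$ in $\mathcal M$, we are done. A sphere embeds in Euclidean space with distortion $\pi/2$. A ball of radius $1/\sigma$ in $\mathbb H^d_\sigma$ does so with distortion $\sinh1$, by the logarithmic map. Both numbers are below $2$, so we may assume that $\mathcal M$ is hyperbolic with $\sigma>1/(Dh)$. By [16], all quadruples of points then satisfy

$$(a|c)_p\ge\min\{(a|b)_p,(b|c)_p\}-\delta,\qquad\delta=CDh.\tag{S1}$$

Put $K=300D^2$, $R=L/(4D)$, $s=R/K$ and $\gamma=3D^2s=R/100$. For large $L$ we have $s\ge1$ and $2K\delta<Ds$. Take two centres, each with three legs made of $K$ edges of length $s$. Join the centres by an edge that grows at unit rate from $R$ to $2DR$. With all vertices as nodes, this is an $(n,L)$-hierarchy once $n\ge6K+2$.

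Fix a tracker of speed $v$, a time, and the images $p=a_0,\dots,a_K$ and $p=b_0,\dots,b_K$ of two legs. We claim that $(a_K|b_K)_p\le\gamma$.

Let $j<K$ be the last index with $d(p,a_j)\le\gamma$. Then $jDs\ge d(p,a_j)>\gamma-Ds$, so $j>2D$. For $j\le i<K$,

$$(a_i|a_{i+1})_p\ge d(p,a_{i+1})-Ds>\gamma-Ds.$$

Define $j'$ likewise for the other leg. If the claim fails, apply (S1) along $a_j,\dots,a_K,b_K,\dots,b_{j'}$ to get

$$(a_j|b_{j'})_p\ge\gamma-Ds-2K\delta>\gamma-2Ds.$$

Then $d(a_j,b_{j'})<4Ds<(j+j')s$, which is impossible because a tracker does not contract distances.

Lemma 1 now applies at both centres. Their distance increases by at least $DR$, so

$$DR\le108\gamma+4C_0vDRe^{-\sigma R/2}.$$

Hence $v\ge e^{\sigma R/2}/(10C_0)$, where $\sigma R/2\ge L/(8D^2h)$. ∎

## C Proof of Theorem 2

Take $\eta=\varepsilon/(12m)$ and $g=2\eta$. During phase 0, all $m$ copies of $\mathbb T$ realize $\rho_0$. In phase $r\ge1$, only copy $r\bmod m$ moves. It retracts to the root by truncating all points at a common decreasing depth. It then expands in the same way to a realization of $\rho_r$. Each node travels at most $4L$ in time $\eta/2$.

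Truncation never increases distances, and every snapshot in use is at most $m+1$ phases old. Apply $\Phi$. The resting factors have distances within

$$4\eta+(m+1)\eta/2+g\le4m\eta=\varepsilon/3$$

of $d_t$. The moving factor has distances at most $d_t+\varepsilon/3$. Since $d_t\ge1$,

$$\sqrt{m-1}\,(1-\varepsilon/3)\,d_t\le d^{(2)}\le\sqrt m\,(1+\varepsilon/3)\,d_t.$$

Divide the metric by $\sqrt{m-1}(1-\varepsilon/3)$, which only changes $\sigma$. The distortion is as claimed, and the speed is $O(\sqrt mL/\varepsilon)$. ∎

## D Proof of Theorem 3

Take adjacent nodes $p,q$, each with two pendant leaves. Put $a=L/6$, and let all five edges have length $s=a+t/3$ for $0\le t\le3a$. Fix a tracker of speed $v$.

For two adjacent edges, let $w,w'$ be their vectors of factor lengths. Let $g_f$ be the Gromov product in factor $f$ of their outer ends, based at the shared node. The outer ends have distance vector $w+w'-2g$, which has nonnegative entries and norm at least $2s$. The parallelogram law gives

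$$|w-w'|^2+2\sum_fg_f(w_f+w'_f)\le4s^2\big((1+\varepsilon)^2-1\big)\le\Delta:=48\varepsilon a^2.\tag{S2}$$

Let $\lambda_f(t)$ be the length of $pq$ in factor $f$.

*Non-hyperbolic factors.* Let $\mu_f$ be the least of the three edge lengths at $p$. By Lemma 1(a), some pair of these edges has $2g_f(w_f+w_f')\ge\mu_f^2/2$. Summing (S2) over the three pairs gives $\sum\mu_f^2\le6\Delta$. The vector $\lambda$ is within $\sqrt\Delta$ of each of the other two length vectors at $p$. So its non-hyperbolic coordinates have norm at most $(\sqrt6+2)\sqrt\Delta\le5\sqrt\Delta$.

*Hyperbolic factors.* Put $\theta=a/(10\sqrt m)$, $R=\theta/2$ and $\gamma=\Delta/(2\theta)$. Then

$$R/\gamma=\theta^2/\Delta=1/(4800m\varepsilon)>200.$$

Whenever $\lambda_f\ge\theta$, (S2) shows that all five edges have length at least $R$ in factor $f$, and that every $g_f$ is at most $\gamma$. Lemma 1 then applies at $p$ and at $q$. On any interval where $\lambda_f\ge\theta$, it follows that $\lambda_f$ changes by at most

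$$\theta/2+6C_0va\,e^{-\sigma_fR/2},\qquad\text{where }\sigma_f\ge\max\{1/(8\gamma),\sigma_0\}.$$

If $v$ is below the bound of the theorem, with $c$ small enough, this change is at most $\theta$. Then $\lambda_f(3a)\le\lambda_f(0)+2\theta$ for every hyperbolic $f$. We obtain

$$2a\le|\lambda(3a)|\le(1+\varepsilon)a+2\theta\sqrt m+5\sqrt\Delta<2a,$$

a contradiction. ∎

## E Proof of Theorem 4

Put

$$k=1+\lfloor\log_2n\rfloor,\quad q=\lceil4/\varepsilon\rceil,\quad\eta=\frac{\varepsilon}{8(4k+5+2m)},\quad g=\frac{2\eta}q.$$

During phase 0, one copy of $\mathbb T$ realizes $\rho_0$, and the others have all nodes at the root. Now fix a phase $r\ge1$, and take $T,w^\pm$ from Lemma A.2. The phase starts with $w^-$ in one factor and will end with $w^+$ in another. At both moments the remaining factors have zero weights.

### E.1 Preparatory Lemmas

Assign an edge of $T$ to *layer* $1+\lfloor\log_2N\rfloor\in\{1,\dots,k\}$, where $N$ is the number of leaves below it. Layers do not increase toward the leaves, and an edge has at most one child edge in its own layer. Each layer is therefore a union of downward paths, which can share only their starting vertices.

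**Lemma E.1 (slides).** *Let $w,w'$ be weightings by multiples of $g$ that vanish on layers below $\ell$ and agree on layers above $\ell$. A realization of $w$ can be moved through realizations of $(1-s)w+sw'$, for $0\le s\le1$. Each node travels at most the sum of $|w-w'|$ along its root path.*

*Proof.* Let $U$ consist of the root and the layers above $\ell$, and keep its image fixed. Each path of layer $\ell$ starts at a vertex of $U$. Assign to it a downward ray in $\mathbb T$ from the image of that vertex. For a path of positive length, extend its present image. For a path of zero length, begin with an unused child edge.

There are enough child edges. Those needed at a vertex of $\mathbb T$ correspond to pairwise incomparable edges of $T$, and there are at most $n$ of these. The rays meet each other and the image of $U$ only at their starting points. Move the nodes along the rays at constant speeds. ∎

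Let $\Lambda$ be an interval of layers, and let $F$ be a set of factors containing distinct $f,f'$. Suppose that each layer of $\Lambda$ is stored only in $f$, with weights $w^-$ or $w^+$. Suppose also that all lower layers have zero weight in every factor of $F$. A *transfer* is a sequence of slides, involving only $\Lambda$ and $F$, after which $\Lambda$ is stored only in $f'$, with weights $w^+$.

**Lemma E.2.** *Let $j,u$ be positive integers with $|\Lambda|\le ju^{|F|-2}$. There is a transfer with at most $2^{(|F|-2)u}(2q+1)^j$ slides, each moving a node by at most $2L/q$. Throughout it, the weights of each layer of $\Lambda$, summed over factors, have the form*

$$\alpha w^-+\beta w^+,\qquad\alpha,\beta\ge0,\quad1\le\alpha+\beta\le1+1/q.\tag{S3}$$

*Proof.* First let $|F|=2$, and induct on $|\Lambda|$. Let $\ell$ be the highest layer of $\Lambda$, and let $\Lambda'$ be the rest. Repeat these steps $q$ times, omitting step 4 the last time:

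1. Add $w^+/q$ to layer $\ell$ in $f'$.
2. Transfer $\Lambda'$ from $f$ to $f'$.
3. Remove $1/q$ of the original weight of layer $\ell$ from $f$.
4. Transfer $\Lambda'$ back to $f$.

In steps 1 and 3 the lower layers are absent from the factor being changed, so Lemma E.1 applies. Root paths have weight at most $2L$ under $w^\pm$, so a slide has length at most $2L/q$. Condition (S3) holds throughout. The number $N_i$ of slides for $i$ layers satisfies $N_0=0$ and $N_i\le2q(N_{i-1}+1)$. Hence $N_i+1\le(2q+1)^i$.

For $|F|\ge3$, split $\Lambda$ into at most $u$ consecutive blocks, each of at most $ju^{|F|-3}$ layers. Treat the blocks as discs, with lower blocks smaller. Run the classical three-peg solution on $f,f'$ and a third factor of $F$, using fewer than $2^u$ moves. When a block moves between two of these pegs, all lower blocks lie on the remaining peg $f''$. Carry out that move inductively with the factors $F\setminus\{f''\}$. ∎

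### E.2 Main Theorem

Put $b=\log_2(2q+1)$, $u=\lceil(kb)^{1/(m-1)}\rceil$ and $j=\lceil u/b\rceil$. Then $ju^{m-2}\ge k$. Lemma E.2 transfers all layers in at most $(2q+1)2^{(m-1)u}$ slides. Spread them evenly over the phase and apply $\Phi$. Only one factor moves at a time, so the speed is at most $C2^{(m-1)u}L/\eta$. This is within the stated bound.

The path in $T$ between two nodes meets each layer in at most two downward segments. Levels alternate in parity along a segment, so its $w^-$ and $w^+$ lengths differ by at most $2\eta$. By (S3), the sum of the distances in the $m$ copies of $\mathbb T$ lies between

$$\rho_r-4k\eta\qquad\text{and}\qquad(1+1/q)(\rho_r+4k\eta).$$

During the phase, $|\rho_r-d_t|\le5\eta$. Applying $\Phi$ adds an error of at most $mg\le2m\eta$. Therefore

$$(1-\varepsilon/8)\,d_t\le d^{(1)}\le(1+\varepsilon/4)(1+\varepsilon/8)\,d_t.$$

Dividing the metric by $1-\varepsilon/8$ gives distortion at most $1+\varepsilon$. ∎

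## F Proof of Theorem 5

Define constants depending only on $m$:

$$\mu_r=\frac{(2m)^{r-m}}{8m}\quad(0\le r\le m),\qquad N=\lceil3/\mu_0\rceil,\qquad\delta=\frac1{4mN}.$$

Take $k=\lfloor c_m\kappa\rfloor$ and $\gamma=\delta/(500k)$. For small enough $c_m$ we have $3^{2k+1}\le n$, $8k\le L$ and $8k\varepsilon\le\gamma$. Since $\kappa\ge C_m$, we may assume that $k$ is large.

The hierarchy is the complete ternary tree of depth $2k$, with all vertices as nodes. Every edge has length $s=1+t/(4k)$, for $0\le t\le4k$. Fix a tracker of speed $v$. From now on use $s\in[1,2]$ as time, so the speed is $v'=4kv$. We may assume

$$v'\le\delta e^{15k}/(4C_0),\tag{S4}$$

since otherwise the theorem follows at once.

Let $w_f(e)$ be the distance in factor $f$ between the ends of edge $e$. Then $s\le\sum_fw_f(e)\le(1+\varepsilon)s$. For a tree path $\pi$ with ends $a,b$,

$$0\le\sum_{e\in\pi}w_f(e)-d_f(a,b)\le\gamma.\tag{S5}$$

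Indeed, these differences are nonnegative, and their sum over $f$ is at most $8k\varepsilon$.

### F.1 Preparatory Lemmas

We measure sets of edges by a *rank*. Write $A_u$ for the edges of $A$ in the subtree rooted at $u$. Every set has rank at least $0$. A set $A$ has rank at least $h+1$ if it contains an edge from a vertex $p$ to a non-leaf child, such that $A_u$ has rank at least $h$ for all nine grandchildren $u$ of $p$. Rank is monotone under inclusion, and the set of all edges has rank $k$.

**Lemma F.1.** $\operatorname{rank}(A\cup B)\le\operatorname{rank}A+\operatorname{rank}B$.

*Proof.* We show that $\operatorname{rank}(A\cup B)\ge a+b+1$ forces $\operatorname{rank}A>a$ or $\operatorname{rank}B>b$. Induct on $a+b$, the cases $a=-1$ and $b=-1$ being trivial. By symmetry, suppose the witnessing edge is in $A$. By induction, each grandchild $u$ has $\operatorname{rank}A_u\ge a$ or $\operatorname{rank}B_u>b$. If the second alternative never occurs, then $\operatorname{rank}A\ge a+1$. ∎

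For a closed time interval $I$, make three definitions:

- An edge $e$ *holds* factor $f$ if $w_f(e)>\delta$ throughout $I$.
- $V_I(e)$ is the set of factors held neither by $e$ nor by any edge below it.
- An edge $e$ is *regular* if $w_f(e)$ has oscillation at most $\delta$ on $I$ for every $f\notin V_I(e)$.

The set $V_I(e)$ can only grow when $I$ is enlarged or $e$ is replaced by an edge below it. If $e$ is regular and $|I|\le1/N$, then

$$\operatorname{osc}_I\sum_{f\in V_I(e)}w_f(e)\le1/N+2\varepsilon+m\delta\le\mu_0.\tag{S6}$$

**Lemma F.2.** *The edges that are irregular on $I$ form a set of rank at most $m$.*

*Proof.* Let $X$ be the set of edges with $f\notin V_I(e)$ and $\operatorname{osc}_Iw_f(e)>\delta$, for a fixed $f$. By Lemma F.1, it suffices to show $\operatorname{rank}X\le1$.

Otherwise $X$ contains an edge $pq$, with $q$ a child of $p$, and an edge below each grandchild of $p$. So below each grandchild there is an edge that holds $f$. Thus $p$ has such an edge in each of its three child branches, and so does $q$.

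Use the lower ends of these edges as $u_1,u_2,u_3$. By (S5), Lemma 1 applies in factor $f$ with $R=\delta/2$, and $\sigma R/2\ge15k$. By (S4), each of $p,q$ is displaced by at most $54\gamma+\delta/4\le\delta/2$. Hence $\operatorname{osc}_Iw_f(pq)\le\delta$, a contradiction. ∎

For a set $F$ of factors, put

$$A(I,F)=\Big\{e:\ V_I(e)=F,\ \sum_{f\in F}w_f(e)\ge\mu_{|F|}\text{ throughout }I\Big\}.$$

Informally, these edges circulate a definite amount of length among the factors of $F$. Let $K_r(\tau)$ be the largest rank of $A(I,F)$ with $|I|=\tau$ and $|F|\le r$.

**Lemma F.3.** *We have $K_1=0$, and $K_r(\tau)=0$ whenever $2v'\tau\le\mu_0$. For $2\le r\le m$ and $2\tau\le1/N$,*

$$K_r(2\tau)\le K_r(\tau)+1+2m+2^{m+1}K_{r-1}(\tau).$$

*Proof.* Let $e\in A(I,F)$, so that $F$ is nonempty and $e$ holds no factor of $F$. If $|F|=1$, the inequality $\mu_1>\delta$ contradicts this. In general, some $f\in F$ satisfies

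$$w_f(e)\ge\mu_{|F|}/m=2\mu_{|F|-1}\ge2\mu_0\tag{S7}$$

at the midpoint of $I$. The function $w_f(e)$ is $2v'$-Lipschitz. If $2v'|I|\le\mu_0$, it stays at least $\mu_0>\delta$, again a contradiction. This proves the first two claims.

Now let $|I|=2\tau$, with halves $I_1,I_2$, and let $|F|\le r$. We cover $A(I,F)$ by three sets.

*First set.* Let $Z_i=\{e\in A(I,F):V_{I_i}(e)=F\}$, a subset of $A(I_i,F)$. If $e\in Z_i$ and $e'\in A(I,F)$ lies below $e$, then

$$F=V_{I_i}(e)\subseteq V_{I_i}(e')\subseteq V_I(e')=F,$$

so $e'\in Z_i$. An edge witnessing the rank of $Z_1\cup Z_2$ belongs to some $Z_i$. All edges of $Z_1\cup Z_2$ below it then belong to that same $Z_i$. Hence $\operatorname{rank}(Z_1\cup Z_2)\le K_r(\tau)+1$.

*Second set.* The edges irregular on $I_1$ or $I_2$ form a set of rank at most $2m$.

*Third set.* Let $e$ be any remaining edge, and choose $f$ as in (S7). If $f$ were in neither $V_{I_1}(e)$ nor $V_{I_2}(e)$, regularity would give $w_f(e)\ge2\mu_0-\delta>\delta$ throughout $I$. This is impossible, so $f\in F':=V_{I_i}(e)$ for some $i$. Since $e\notin Z_i$, we have $F'\subsetneq F$. By (S6) and (S7), throughout $I_i$,

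$$\sum_{f'\in F'}w_{f'}(e)\ge2\mu_{|F|-1}-\mu_0\ge\mu_{|F'|}.$$

Thus $e\in A(I_i,F')$. There are at most $2^{m+1}$ pairs $(i,F')$, and each gives a set of rank at most $K_{r-1}(\tau)$.

Lemma F.1 completes the proof. ∎

### F.2 Main Theorem

Let $j$ be the least positive integer with $2v'2^{-j}\le\mu_0$. Sum the recurrence of Lemma F.3 over the lengths $2^{-i}/N$, and induct on $r$. This gives $K_r(2^{-i}/N)\le(C_mj)^{r-1}$ for $0\le i\le j$. In particular,

$$K_m(1/N)\le(C_mj)^{m-1}.$$

Split $[1,2]$ into $N$ equal intervals $J$. We claim that every edge is irregular on some $J$ or belongs to some $A(J,F)$.

Suppose that $e$ does neither. On each $J$, the sum $\sum_{f\in V_J(e)}w_f(e)$ is below $\mu_m$ at some time. By (S6), it is at most $2\mu_m$ throughout $J$. So each $w_f(e)$ either stays at most $2\mu_m$ on $J$, or changes there by at most $\delta$. Over $[1,2]$ it can therefore increase by at most $2\mu_m+N\delta$. Summing over factors gives

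$$2\le1+\varepsilon+2m\mu_m+mN\delta=\tfrac32+\varepsilon,$$

which is false. This proves the claim.

By Lemmas F.1 and F.2,

$$k\le N\big(m+2^mK_m(1/N)\big)\le C_m'\,j^{m-1}.$$

Hence $j\ge c_m'k^{1/(m-1)}$, and $j\ge2$ because $k$ is large. Minimality of $j$ gives

$$v=\frac{v'}{4k}>\frac{\mu_02^{j}}{16k}.$$

For large $k$, this is at least $\exp(c_m''\kappa^{1/(m-1)})$. ∎
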